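\documentclass[12pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sbvl}{s_{\rm BVL}}
\newcommand{\sspec}{s_{\rm spec}}
\newcommand{\ssdr}{s_{\rm SDR}}

\begin{document}
\title{The size of semidefinite approximations of cones of nonnegative functions.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $C^*$ be the cone of nonnegative elements in a finite-dimensional space of $C^4$ functions on a closed manifold of dimension $m$. We construct spectrahedra of size $O(\epsilon^{-m/4})$ which approximate $C^*$ with scaling constant at most $1+\epsilon$. For nonnegative forms of degree at least four we prove that this size is optimal among all spectrahedra, up to a constant factor, and that the construction of Barvinok, Veomett and Lasserre needs its square for every choice of measure and function space. We also prove that projections of spectrahedra can approximate cones of nonnegative forms at a superpolynomial rate only in Hilbert's cases. In all other cases, including ternary sextics and quaternary quartics, their size is at least a fixed power of $1/\epsilon$.
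\end{abstract}

\maketitle

\section{Introduction}
Minimizing a polynomial is a linear optimization problem over a cone of nonnegative functions. In practice this cone is replaced by a spectrahedron, or by a projection of one, called an SDR set. The cost of the resulting computation is governed by the size of the matrices involved, so one wants to know how small they can be at a given accuracy.

Barvinok and Veomett~\cite{BV} and Lasserre~\cite{La} showed how a measure and a space of test functions produce such a spectrahedron, called a BVL approximation. Romero and Velasco~\cite{RV} measured its quality by a scaling constant, which they bounded for several cones and estimated numerically for ternary sextics and quaternary quartics. On the sphere, test functions of degree $k$ give an error of order $k^{-2}$, by work of de Klerk and Laurent~\cite{dKL}. The spectrahedral hierarchy of Lovitz and Johnston~\cite{LJ} has error $O(k^{-1})$, and in general no better than $k^{-2}$~\cite{BL}. For the sums of squares hierarchy, which uses projections, Fang and Fawzi~\cite{FF} proved the rate $O(k^{-2})$, and the rate $O(k^{-4})$ was recently announced in~\cite{B9}.

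Each of those results concerns one hierarchy. Here we ask what the best approximation of a given size can achieve, and we prove three results. The first is a general construction of spectrahedra whose order of convergence is twice that of the BVL approximations. The second is that, for nonnegative forms, no sequence of spectrahedra converges faster. The third determines the cones of nonnegative forms for which SDR sets can converge faster than every power of their size.

We now state these results and indicate where they are proved. The setting is that of~\cite{RV}. Let $X$ be a compact space with a Borel probability measure $\mu$ of full support, and let $V$ be a finite-dimensional real vector space. An \emph{admissible pair} consists of a continuous map $\phi:X\to V$ and a linear form $g$ such that $g^{-1}(1)$ is the affine hull of $\phi(X)$. Composition with $\phi$ identifies $V^*$ with a space of functions on $X$, and $g$ with the constant $1$. The cone $C^*$ dual to $C:={\rm Cone}(\phi(X))$ consists of the nonnegative functions in $V^*$. We write $\overline f:=\int_Xf\,d\mu$.

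\begin{example}\label{Ex: forms}
Let $X=S^{n-1}$ with its normalized surface measure and let $\phi(x)=x^{2d}\in{\rm Sym}^{2d}(\RR^n)$. Then $C^*$ is the cone $P_{n,2d}$ of nonnegative forms of degree $2d$ in $n$ variables.
\end{example}

\begin{definition}
A spectrahedral cone of size $N$ is a set $\{w:\Phi(w)\succeq0\}$, where $\Phi$ is a linear map into the real symmetric $N\times N$ matrices. An SDR cone of size $N$ is a linear image of such a set. A BVL approximation of size $N$ is a cone
\[\Big\{f\in V^*:\int_Xfp^2\,d\nu\geq0\text{ for all }p\in\mathcal F\Big\},\]
where $\nu$ is any finite measure on $X$ and $\mathcal F$ is any $N$-dimensional space of continuous functions.
\end{definition}

\begin{definition}
The scaling constant $\alpha(D)$ of a convex cone $D$ with $C^*\subseteq D\subseteq V^*$ is the least $\alpha\geq1$ such that $f+(\alpha-1)\overline f\in C^*$ for all $f\in D$, or infinity if there is none. We denote by
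\[\sbvl(\epsilon)\geq\sspec(\epsilon)\geq\ssdr(\epsilon)\]
the smallest size of such a cone with $\alpha(D)\leq1+\epsilon$ which is, respectively, a BVL approximation, a spectrahedral cone, or an SDR cone.
\end{definition}

For the cones studied in~\cite{RV}, this is the scaling constant defined there (see~\cite[Theorem 1.4]{RV}). In the theorems below the cone $C^*$ is fixed and $\epsilon\to0$. The first one is proved in Section~\ref{Sec: Convergence}.

\begin{theorem}\label{Thm: Convergence}
Let $X$ be a compact smooth manifold of dimension $m\geq1$ without boundary, and let $(\phi,g)$ be an admissible pair with $\phi$ of class $C^4$. Then $\sspec(\epsilon)=O(\epsilon^{-m/4})$.
\end{theorem}

\begin{remark}
A spectrahedral cone $D\supseteq C^*$ can be described with $\Phi(1)=I$. If $\alpha(D)\leq1+\epsilon$, then
\[\min f\leq\lambda_{\min}(\Phi(f))\leq\min f+\epsilon(\overline f-\min f)\qquad\text{for all }f\in V^*.\]
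Thus one eigenvalue of an $N\times N$ matrix, which is linear in $f$, gives the minimum of $f$ with relative error $O(N^{-4/m})$.
\end{remark}

Section~\ref{Sec: Applications} treats the cones of Example~\ref{Ex: forms}. In Section~\ref{Sec: Spec} we find the exact order of the first two sizes.

\begin{theorem}\label{Thm: Spec}
Let $n\geq2$ and $d\geq2$. For the cone $P_{n,2d}$ we have
\begin{enumerate}
\item $\sbvl(\epsilon)=\Theta(\epsilon^{-(n-1)/2})$,
\item $\sspec(\epsilon)=\Theta(\epsilon^{-(n-1)/4})$.
\end{enumerate}
\end{theorem}

For instance, the best spectrahedra of size $N$ have $\alpha-1$ of order $N^{-2}$ for ternary sextics and $N^{-4/3}$ for quaternary quartics. For the best BVL approximations the orders are $N^{-1}$ and $N^{-2/3}$.

Projections can reduce sizes exponentially, as in the polyhedral approximation of the disc by Ben-Tal and Nemirovski~\cite{BN}. In \emph{Hilbert's cases}, namely $n\leq2$, $d=1$ and $(n,d)=(3,2)$, nonnegative forms are sums of squares, so $P_{n,2d}$ is itself an SDR cone. Scheiderer~\cite{Sc} proved that it is not one in any other case. His theorem leaves open whether it has approximations of size, say, $\log(1/\epsilon)$. In Section~\ref{Sec: SDR} we show that it never does.

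\begin{theorem}\label{Thm: SDR}
There is an absolute constant $c>0$ with the following property. If $(n,d)$ is not one of Hilbert's cases, then the cone $P_{n,2d}$ satisfies $\ssdr(\epsilon)\geq\epsilon^{-c}$ for all sufficiently small $\epsilon$. Consequently $\ssdr(\epsilon)$ is bounded in Hilbert's cases and equals $\epsilon^{-\Theta(1)}$ in all others.
\end{theorem}

The proof gives $c=10^{-7}$. We have not optimized this value, and the true exponent for SDR cones remains open. The lower bounds of Lee, Raghavendra and Steurer~\cite{LRS} and their recent successors~\cite{GHR,KL,PP} let the dimension grow, and those of~\cite{B9} concern degrees in the sums of squares hierarchy. The main difficulty in Theorem~\ref{Thm: SDR} is to treat arbitrary SDR cones with only two or three affine variables available.

\section{Convergence results for spectrahedral approximations.}\label{Sec: Convergence}
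To prove Theorem~\ref{Thm: Convergence} we attach to a function $f$, linearly, a kernel which is positive semidefinite when $f\geq0$ and whose diagonal is close to a positive multiple of $f$. In the first three lemmas, constants depend only on $m$.

The first lemma is a polynomial analogue of the observation of Fefferman and Phong~\cite{FP} that nonnegative functions with four bounded derivatives are sums of squares of functions with two.

\begin{lemma}\label{Lem: Cubic}
There is a constant $c_m$ such that, if $T$ is a polynomial of degree at most three and $T+|x|^4\geq0$ on $\RR^m$, then $T+c_m|x|^4$ is a sum of squares.
\end{lemma}
\begin{proof}
Let $\Lambda$ be a linear form on polynomials of degree at most four which is positive on nonzero squares and has $\Lambda(1)=1$. We claim that there is a random vector $Y$ with the same moments as $\Lambda$ up to degree three and with $\EE|Y|^4\leq c_m\Lambda(|x|^4)$. The claim gives $\Lambda(T)=\EE\,T(Y)\geq-c_m\Lambda(|x|^4)$. This proves the lemma, because the cone of sums of squares is closed and positive multiples of such forms $\Lambda$ are dense in its dual.

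To prove the claim, dilate so that $\Lambda(|x|^4)=1$. By the Cauchy--Schwarz inequality all moments of $\Lambda$ are $O(1)$. After a bounded translation and a rotation, $\Lambda$ has mean zero and covariance $\Sigma={\rm diag}(\sigma_1^2,\dots,\sigma_m^2)$ with $0<\sigma_1\leq\dots\leq\sigma_m$. The same inequality gives $\Lambda(x_ix_jx_l)=O(\sigma_i)$. So the cubic form $u\mapsto\Lambda((u\cdot x)^3)$ is a sum of terms
\[\tau\cdot\Big(\frac{\sigma_i}{\sigma_j}u_i\Big)u_ju_l,\qquad i\leq j\leq l,\quad\tau=O(\sigma_j).\]
Expand each term using $24abc=\sum_{s,s'=\pm1}ss'(a+sb+s'c)^3$. This gives
\[\Lambda((u\cdot x)^3)=\sum_{r=1}^R\tau_r(u\cdot w_r)^3,\qquad R=O(1),\]
where $w_r=(\sigma_i/\sigma_j)e_i\pm e_j\pm e_l$ and $\tau_r=O(\sigma_j)$, for indices $i\leq j\leq l$ depending on $r$. Put $s_r:=\sigma_j/(3\sqrt R)$. Since $\sigma_j|u\cdot w_r|\leq3(u^T\Sigma u)^{1/2}$, the matrix $\Sigma':=\Sigma-\sum_rs_r^2w_rw_r^T$ is positive semidefinite.

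Let $\xi_r$ be the random variable of mean zero supported on the two roots of $\xi^2=(\tau_r/s_r^2)\xi+s_r^2$. Its second, third and fourth moments are $s_r^2$, $\tau_r$ and $\tau_r^2/s_r^2+s_r^4=O(1)$. Take these variables independent of each other and of a centered Gaussian vector $G$ with covariance $\Sigma'$. Then $Y:=G+\sum_r\xi_rw_r$ has the required moments.
\end{proof}

The squares in Lemma~\ref{Lem: Cubic} do not depend linearly on $T$. The next lemma removes the need to know them. A real symmetric kernel $K(x,y)$ is called \emph{positive} if all the matrices $(K(x_i,x_j))$ are positive semidefinite. For a polynomial $p$ put
\[p^\circ(x,y):=\frac{p(x)+p(y)}2-\frac14\big(\nabla p(x)-\nabla p(y)\big)\cdot(x-y).\]
Let $\chi(\xi)$ be the positive multiple of $(1-|\xi|^2)^2$ with $\int_{|\xi|\leq1}\chi^2=1$, and define the real even functions
\[\kappa(x):=\int_{|\xi|\leq1}\chi(\xi)^2e^{ix\cdot\xi}d\xi,\qquad\omega(x):=\int_{|\xi|\leq1}e^{ix\cdot\xi}d\xi.\]

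\begin{lemma}\label{Lem: Kernel}
There is a constant $c'_m$ with the following property. If $p$ is a sum of squares of polynomials of degree at most two, and its part of degree four is $b|x|^4$, then for every $k>0$ the kernel
\[\kappa(k(x-y))\,p^\circ(x,y)+c'_m\,b\,k^{-4}\,\omega(k(x-y))\]
is positive.
\end{lemma}
\begin{proof}
Replacing $p(x)$ by $p(x/k)$, we may assume $k=1$. Let $q$ have degree at most two and quadratic part $q_2$. From $\nabla q(x)\cdot(x-y)=q(x)-q(y)+q_2(x-y)$ we get
\[(q^2)^\circ(x,y)=q(x)q(y)-\tfrac12\big(q(x)+q(y)\big)\,q_2(x-y).\]
The second derivatives of $\chi^2$ are divisible by $\chi$, so $\theta_q:=q_2(\partial)(\chi^2)/(2\chi)$ is a polynomial depending linearly on $q_2$. Two integrations by parts give $-\frac12q_2(x)\kappa(x)=\int_{|\xi|\leq1}\chi\theta_qe^{ix\cdot\xi}d\xi$. Hence
\[\kappa(x-y)(q^2)^\circ(x,y)+\int_{|\xi|\leq1}\theta_q^2e^{i(x-y)\cdot\xi}d\xi
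=\int_{|\xi|\leq1}\big(q(x)\chi+\theta_q\big)\big(q(y)\chi+\theta_q\big)e^{i(x-y)\cdot\xi}d\xi,\]
and the right side is a positive kernel. On the unit ball $\theta_q^2=O(\int_{S^{m-1}}q_2^2)$. Summing over the squares in $p$, we have $\sum q_2^2=b|x|^4$, and therefore $\sum\theta_q^2\leq c'_mb$ on the ball. It remains to add the positive kernel $\int_{|\xi|\leq1}(c'_mb-\sum\theta_q^2)e^{i(x-y)\cdot\xi}d\xi$.
\end{proof}

Let $\|F\|_4$ be the largest of the supremum norms on $\RR^m$ of $F$ and its partial derivatives of order at most four.

\begin{lemma}\label{Lem: LMI}
For each integer $k\geq1$ there is a symmetric matrix $\Psi_k(F,a)$ of size $O(k^m)$, linear in the pair $(F,a)\in C^4(\RR^m)\times\RR$, such that:
\begin{enumerate}
\item if $F\geq0$ and $\|F\|_4\leq a$, then $\Psi_k(F,a)\succeq0$;
\item if $\Psi_k(F,a)\succeq0$, then $F\geq-O\big(k^{-4}(|a|+\|F\|_4)\big)$ on $[0,1]^m$.
\end{enumerate}
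\end{lemma}
\begin{proof}
For $z$ in the grid $Z:=\{0,\frac1k,\dots,1\}^m$, let $T_z$ be the cubic Taylor polynomial of $F$ at $z$, and put $p_z(x):=T_z(x)+c_1a|x-z|^4$. Taylor's theorem gives $|F(x)-T_z(x)|=O(\|F\|_4|x-z|^4)$ on $\RR^m$. By Lemma~\ref{Lem: Cubic} we can therefore choose $c_1$ so that every $p_z$ is a sum of squares under the hypotheses of (1).

Fix a real Schwartz function $\psi$ with Fourier transform supported in the unit ball and with $\psi\geq1$ on $[-1,1]^m$. Define
\[K(x,y):=\sum_{z\in Z}\psi(k(x-z))\,\psi(k(y-z))\Big[\kappa(k(x-y))\,p_z^\circ(x,y)+c'_mc_1a\,k^{-4}\omega(k(x-y))\Big].\]
This kernel is linear in $(F,a)$ and extends to an entire function $\sum K_{\beta\gamma}x^\beta y^\gamma$. We set
\[\Psi_k(F,a):=(K_{\beta\gamma})_{|\beta|,|\gamma|\leq c_2k},\]
with the constant $c_2$ chosen below.

(1) The kernel $K$ is positive by Lemma~\ref{Lem: Kernel}. Derivatives at the origin are limits of finite differences, so the matrix of its Taylor coefficients is positive semidefinite.

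(2) Put $a':=|a|+\|F\|_4$. The sums $\sum_z\psi(k(x-z))^2(1+|k(x-z)|^4)$ are bounded uniformly in $x$ and $k$. Since $\kappa(0)=1$ and $p_z^\circ(x,x)=F(x)+O(a'|x-z|^4)$, we obtain
\[K(x,x)=w(x)F(x)+O(a'k^{-4}),\qquad w(x):=\sum_z\psi(k(x-z))^2,\]
and $w\geq1$ on $[0,1]^m$. The Fourier transforms of $\psi,\kappa,\omega$ have compact support, so $|K|\leq a'e^{O(k)}$ on the complex polydisc of radius $2$. Cauchy's estimates give $|K_{\beta\gamma}|\leq a'e^{O(k)}2^{-|\beta|-|\gamma|}$. For large $c_2$ it follows that, on $[0,1]^m$,
\[K(x,x)=\sum_{|\beta|,|\gamma|\leq c_2k}K_{\beta\gamma}x^\beta x^\gamma+O(a'e^{-k}).\]
The sum is nonnegative if $\Psi_k(F,a)\succeq0$, which proves (2).
\end{proof}

\subsection{Scaling constants}
Since $\mu$ has full support and $V^*$ has finite dimension, there is a constant $c_0$ with $\|f\|_\infty\leq c_0\overline f$ for all $f\in C^*$.

\begin{lemma}\label{Lem: Scaling}
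Let $D\supseteq C^*$ be a convex cone such that $\min f\geq-\epsilon\|f\|_\infty$ for all $f\in D$. If $(1+c_0)\epsilon\leq\frac12$, then $\alpha(D)\leq1+2c_0\epsilon$.
\end{lemma}
\begin{proof}
For $f\in D$ put $\delta:=\epsilon\|f\|_\infty$. Then $f+\delta\in C^*$, so $\|f\|_\infty\leq\delta+c_0(\overline f+\delta)$. Hence $\|f\|_\infty\leq2c_0\overline f$ and $\delta\leq2c_0\epsilon\overline f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm: Convergence}]
Using charts and a cutoff, choose finitely many smooth maps $\sigma_j:\RR^m\to X$, each constant outside a compact set, such that the sets $\sigma_j([0,1]^m)$ cover $X$. There is a constant $c_3$ with $\|f\circ\sigma_j\|_4\leq c_3\|f\|_\infty$ for all $f\in V^*$ and all $j$. The cone
\[D_k:=\{f\in V^*:\Psi_k(f\circ\sigma_j,\,c_0c_3\overline f)\succeq0\text{ for all }j\}\]
is spectrahedral of size $O(k^m)$. By Lemma~\ref{Lem: LMI} it contains $C^*$, and its elements satisfy $\min f\geq-O(k^{-4})\|f\|_\infty$. Lemma~\ref{Lem: Scaling} gives $\alpha(D_k)=1+O(k^{-4})$ for large $k$.
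\end{proof}

\section{Applications to nonnegative polynomials}\label{Sec: Applications}
From now on $C^*=P_{n,2d}$ and $m:=n-1$, and constants may depend on $n$ and $d$. For matrices, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_1$ is the trace norm. For polynomials, $\|\cdot\|$ is the sum of the absolute values of the coefficients. Let $\mathcal P$ be the cone of polynomials of degree at most $2d$ which are nonnegative on $\RR^m$.

We will use semidefinite duality in the following form. If $\Phi(w_0)\succ0$ for some $w_0$, then every linear form which is nonnegative on $\{w:\Phi(w)\succeq0\}$ equals $w\mapsto\tr(A\Phi(w))$ for some $A\succeq0$. It yields a version of the factorization theorem of Gouveia, Parrilo and Thomas~\cite{GPT}.

\begin{lemma}\label{Lem: Factor}
Suppose $0<\epsilon\leq1$ and $\ssdr(\epsilon)\leq N$. There are $N\times N$ matrices $A(y)\succ0$, Borel measurable in $y\in[0,1]^m$, and $B(f)\succeq0$ for $f\in\mathcal P$, such that
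\begin{equation}\label{Eq: Factor}
f(y)\leq\tr(A(y)B(f))\leq f(y)+O(\epsilon\|f\|).
\end{equation}
If $\sspec(\epsilon)\leq N$, then $B$ can be taken to be the restriction of a linear map.
\end{lemma}
\begin{proof}
Let $D=\pi\{w:\Phi(w)\succeq0\}$ be the approximating cone. Restrict $\Phi$ to the span of the spectrahedral cone, and compress it to the range of $\Phi(w_0)$ for a relative interior point $w_0$. Then $\Phi(w_0)\succ0$. For $x\in S^{n-1}$, duality gives $A_x\succeq0$ with
\[\tr(A_x\Phi(w))=(\pi w)(x)+\epsilon\,\overline{\pi w}.\]
We may choose $A_x$ semialgebraically in the linear form on the right. Let $B(f):=\Phi(w)$, where $\Phi(w)\succeq0$ and $\pi w$ is the homogenization of $f$. This is linear in $f$ when $\pi$ is the identity. Then~\eqref{Eq: Factor} holds for $A(y):=(1+|y|^2)^dA_x$ with $x=(1,y)/|(1,y)|$.

Let $A_*$ be an average of finitely many matrices $A(y)$ whose range contains the ranges of all of them. Compress all matrices to this range and add $\epsilon A_*$ to each $A(y)$. This makes $A(y)$ positive definite and preserves~\eqref{Eq: Factor}. To restore the size $N$, append an identity block to $A(y)$ and a zero block to $B(f)$.
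\end{proof}

\subsection{Spectrahedra.}\label{Sec: Spec}
We need a theorem of Barnum and Knill~\cite{BK}. If $\rho_1,\dots,\rho_M\succeq0$ have trace one, then there are $E_1,\dots,E_M\succeq0$ with $\sum E_a=I$ and
\begin{equation}\label{Eq: BK}
\sum_a\tr\big((I-E_a)\rho_a\big)\leq\sum_{a\neq b}\|\rho_a^{1/2}\rho_b^{1/2}\|_1.
\end{equation}
We apply it to one coordinate at a time, in the manner of lower bounds for quantum random access codes~\cite{ANTV}.

\begin{proof}[Proof of Theorem~\ref{Thm: Spec}]
(1) The forms which are nonnegative on a $\sqrt\epsilon$-net of the sphere constitute a BVL approximation of size $O(\epsilon^{-m/2})$. Expanding such a form $f$ at its minimizer gives $\min f\geq-O(\epsilon)\|f\|_\infty$. The upper bound follows from Lemma~\ref{Lem: Scaling}.

Conversely, suppose $(\nu,\mathcal F)$ gives a scaling constant at most $1+\epsilon\leq2$. Let the vector $p$ list an orthonormal basis of the image of $\mathcal F$ in $L^2(\nu)$. For each $x\in S^{n-1}$, duality gives $A\succeq0$ with $f(x)+\epsilon\overline f=\int f\,p^TAp\,d\nu$ for all $f\in V^*$. Taking $f=1$ shows that the measure $p^TAp\,\nu$ has mass $\tr A=1+\epsilon$, so $p^TAp\leq2|p|^2$. Taking $f(u)=1-(x\cdot u)^2$ shows that this measure gives mass at least $\frac12$ to the double cap $\{f\leq2\epsilon\}$. So $|p|^2\nu$ gives each such double cap mass at least $\frac14$. There are $\Omega(\epsilon^{-m/2})$ disjoint ones, and $\int|p|^2d\nu\leq\dim\mathcal F$.

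(2) The upper bound is Theorem~\ref{Thm: Convergence}. For the lower bound let $N=\sspec(\epsilon)$, and take $A$ and a linear $B$ from Lemma~\ref{Lem: Factor}. Put $W:=B(1)$ and divide $A(y)$ by $\tr(A(y)W)\geq1$. The upper bound in~\eqref{Eq: Factor} is preserved. For an integer $M$ and $z\in\{1,\dots,M\}^m$, the matrix $\rho_z:=W^{1/2}A(z/M)W^{1/2}$ then has trace one. We assume that $\gamma:=\sqrt\epsilon M^2$ is at most $1$.

Fix a coordinate $i$. Let $A_{i,a}$ and $\rho_{i,a}$ be the averages of $A(z/M)$ and $\rho_z$ over all $z$ with $z_i=a$. Given $a\neq b$, put $s:=(My_i-a)/(b-a)$ and consider the identity
\begin{equation}\label{Eq: Three}
1=s^2(2-s)^2+(1-s^2)^2-2s^2(1-s)^2.
\end{equation}
Let $f\in\mathcal P$ be one of the three squares. It vanishes on one of the hyperplanes $s=0$, $s=1$ and is at most $1$ on the other. Also $\|f\|=O(M^4/(a-b)^4)$. By the Cauchy--Schwarz inequality and~\eqref{Eq: Factor},
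\[\|A_{i,a}^{1/2}B(f)A_{i,b}^{1/2}\|_1\leq\sqrt{\tr(A_{i,a}B(f))\tr(A_{i,b}B(f))}=O\Big(\frac\gamma{(a-b)^2}\Big).\]
Since $B$ is linear, \eqref{Eq: Three} gives the same bound for $\|A_{i,a}^{1/2}WA_{i,b}^{1/2}\|_1$. By polar decomposition this norm equals $\|\rho_{i,a}^{1/2}\rho_{i,b}^{1/2}\|_1$. Now~\eqref{Eq: BK} provides $E_{i,1},\dots,E_{i,M}\succeq0$ with sum $I$ such that, for uniformly random $z$,
\[\EE_z\tr\big((I-E_{i,z_i})\rho_z\big)=O(\gamma).\]

Let $\Pi_z:=E_{1,z_1}^{1/2}\cdots E_{m,z_m}^{1/2}$, so that $\sum_z\Pi_z^T\Pi_z=I$. Telescoping, and using $(I-E^{1/2})^2\preceq I-E$ for $0\preceq E\preceq I$, we get
\[\|(I-\Pi_z)\rho_z^{1/2}\|\leq\sum_i\big(\tr((I-E_{i,z_i})\rho_z)\big)^{1/2}.\]
Hence $\EE_z\|\Pi_z\|\geq\EE_z\|\Pi_z\rho_z^{1/2}\|\geq1-O(\sqrt\gamma)$. This is at least $\frac12$ when $M$ is a small enough constant multiple of $\epsilon^{-1/4}$. For this $M$ we conclude that $N=\sum_z\|\Pi_z\|^2\geq M^m/4$.
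\end{proof}

\subsection{SDR sets.}\label{Sec: SDR}
We will deduce Theorem~\ref{Thm: SDR} from~\eqref{Eq: Factor} alone. That inequality restricts to polynomials of lower degree in fewer variables, so it suffices to treat ternary sextics and quaternary quartics. Put $l:=m-1$, so that $(l,d)$ is $(1,3)$ or $(2,2)$. We write points of $\RR^m$ as pairs in $\RR\times\RR^l$.

We use the nonnegative polynomials of Motzkin and of Choi and Lam (see~\cite{CL}), in the following coordinates:
\begin{align*}
l=1:&\quad f(t,v):=1+x^2y^2(x^2+y^2-3),&&(x,y)=(v,\,t-v),\\
l=2:&\quad f(t,v):=1+x^2y^2+y^2z^2+z^2x^2-4xyz,&&(x,y,z)=(v_1,\,v_2,\,t-v_1-v_2).
\end{align*}
Both equal $1$ on the original coordinate axes, which means that
\begin{equation}\label{Eq: Axes}
f(t,0)=f(t,te_i)=1\qquad(t\in\RR,\ 1\leq i\leq l).
\end{equation}

The plan is as follows. Lemma~\ref{Lem: Rank} excludes small factorizations of the translates $f(t-a,v)$ in which $A$ has a square root that is polynomial in $v$. An arbitrary factorization has no regularity in $v$. We create regularity by averaging $A$ along lines, using Lemma~\ref{Lem: Average}, and then extract square roots with Lemma~\ref{Lem: Root}. Throughout, $N$ is large and $L:=N^3$.

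\begin{lemma}\label{Lem: Rank}
There is $\theta>0$ such that, for large $N$, there do not exist $N\times N$ matrices $B_1,\dots,B_L\succeq0$ and real $N\times N$ matrix polynomials $P_1(v),\dots,P_L(v)$ of degree at most $d$ satisfying
\begin{equation}\label{Eq: Rank}
\Big|\,\|B_a^{1/2}P_k(v)\|-\sqrt{f(k-a,v)}\,\Big|\leq\theta\qquad\big(1\leq k,a\leq L,\ v\in\{-L,\dots,L\}^l\big).
\end{equation}
\end{lemma}
\begin{proof}
First, $f(0,v)$ is not a sum of squares of polynomials of degree at most $d$ without linear terms. For $l=1$ we have $f(0,v)=(1-v^2)^2(1+2v^2)$, so the polynomials being squared have the form $(1-v^2)(\alpha_j+\beta_jv)$ with $\sum\beta_j^2=2$. For $l=2$ such a sum of squares would be even, whereas $f(0,v)$ has cubic part $4v_1v_2(v_1+v_2)$.

It follows that there is $\theta\in(0,\frac1{10}]$ with the following property. Let $G$ be a polynomial of degree at most $d$ with values in a Euclidean space. If $\|G(v)\|$ is within $\theta$ of $\sqrt{f(0,v)}$ on $\{-d,\dots,d\}^l$, then $\sum_i\|\partial_iG(0)\|^2\geq\theta$. Indeed, values on this grid determine polynomials of degree $2d$. For a sequence of counterexamples with $\theta\to0$, the Gram matrices of the coefficients of $G$ would therefore be bounded. A limit of them would express $f(0,v)$ as a sum of squares of the kind just excluded.

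Now assume~\eqref{Eq: Rank}. The quotient $R_{k,i}(t):=(P_k(te_i)-P_k(0))/t$ is a polynomial in $t$ of degree at most two. Consider the $L\times L$ matrix
\[\Gamma_{k,a}:=\sum_{i=1}^l\|B_a^{1/2}R_{k,i}(k-a)\|^2.\]
Expanding in powers of $a$ gives $\Gamma_{k,a}=\sum_{j=0}^4\tr(Z_{k,j}\cdot a^jB_a)$, with matrices $Z_{k,j}$ independent of $a$. Hence $\Gamma$ has rank at most $5N^2$.

On the other hand, the choice of $\theta$ gives $\Gamma_{k,k}\geq\theta$. For $k\neq a$, \eqref{Eq: Axes} and~\eqref{Eq: Rank} give $0\leq\Gamma_{k,a}\leq10/(k-a)^2$. Dividing each row by its diagonal entry produces a matrix $\Gamma'$ with $\tr\Gamma'=L$ and $\|\Gamma'\|^2=O(L)$. Its rank is at least $(\tr\Gamma')^2/\|\Gamma'\|^2=\Omega(N^3)$, a contradiction.
\end{proof}

Let $\TT:=\RR^l/\ZZ^l$, and let $Q$ be a bounded measurable function on $\TT$ with values in the positive definite $N\times N$ matrices. Write $\widehat Q(\xi)$ for its Fourier coefficients and $H:=\widehat Q(0)$ for its mean. We measure its high frequencies relative to its mean by
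\[\mathcal E(Q):=\sum_{\xi\in\ZZ^l,\ |\xi|_\infty>N^7}\|H^{-1/2}\widehat Q(\xi)H^{-1/2}\|^2.\]
The weights in the next lemma are those of the radial isotropic position of Barthe~\cite{Ba} and Forster~\cite{Fo}.

\begin{lemma}\label{Lem: Average}
Let $Q_1,\dots,Q_L$ be such functions, with means $H_1,\dots,H_L$. There are positive weights $p_j$ with sum one, depending only on the means and semialgebraic in them, with the following property. If $\gamma$ is uniform in $[0,N^{-4}]^l$ and $Q(h):=\sum_jp_jQ_j(h+j\gamma)$, then
\[\EE_\gamma\,\mathcal E(Q)\leq\frac2N\cdot\frac1L\sum_j\mathcal E(Q_j).\]
\end{lemma}
\begin{proof}
The function $\sum_j\log p_j-\frac LN\log\det(\sum_jp_jH_j)$ is invariant under rescaling $p$, and it tends to $-\infty$ at the boundary of the simplex. So it has a maximizer in the open simplex, which we may select semialgebraically. Put $H:=\sum p_jH_j$. This is the mean of $Q$ for every $\gamma$. The partial derivatives vanish at the maximizer, which says that the matrices $Y_j:=\sqrt{p_j}H^{-1/2}H_j^{1/2}$ satisfy
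\[\|Y_j\|^2=p_j\tr(H^{-1}H_j)=N/L.\]

Fix $\xi$ with $|\xi|_\infty>N^7$, and let $X_j:=H_j^{-1/2}\widehat Q_j(\xi)H_j^{-1/2}$. Then
\[H^{-1/2}\widehat Q(\xi)H^{-1/2}=\sum_je^{2\pi ij\xi\cdot\gamma}\,Y_jX_jY_j^T.\]
For $j\neq j'$ we have $|\EE_\gamma e^{2\pi i(j-j')\xi\cdot\gamma}|\leq N^4/(\pi N^7)\leq1/L$. The expected squared norm of the sum is therefore at most
\[\frac{N^2}{L^2}\Big(\sum_j\|X_j\|^2+\frac1L\Big(\sum_j\|X_j\|\Big)^2\Big)\leq\frac{2N^2}{L^2}\sum_j\|X_j\|^2.\]
Sum over $\xi$ and use $L=N^3$.
\end{proof}

Expanding a matrix square root at a generic point is the central idea of Scheiderer's proof~\cite{Sc}. We need a quantitative version.

\begin{lemma}\label{Lem: Root}
Let $W$ be a real symmetric $N\times N$ matrix of trigonometric polynomials on $\TT$, of degree at most $N^7$ in each variable. For $h_0$ outside a set of measure $O(N^{-4})$ the following holds. If $W(h_0)\succ0$, then on the complex polydisc of radius $N^{-39}$ around $h_0$ there is a holomorphic $N\times N$ matrix $U$, real at real points, with $UU^T=W$ and $\|U\|^2\leq4\tr W(h_0)$.
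\end{lemma}
\begin{proof}
For $i\geq j$ let $\Delta_{ij}$ be the minor of $W$ with rows $1,\dots,j-1,i$ and columns $1,\dots,j$, and let $\Delta_{00}=1$. The lower triangular Cholesky factor of $W$ has entries
\[U_{ij}=\Delta_{ij}\big/\sqrt{\Delta_{j-1,j-1}\Delta_{jj}}.\]
So it suffices to show that $\Delta_{ij}(h)=(1+O(1/N))\Delta_{ij}(h_0)$ on the polydisc, for all $i\geq j$.

Put $z_s:=e^{2\pi ih_s}$ for $1\leq s\leq l$. Each minor equals $(z_1\cdots z_l)^{-N^8}q(z)$, where $q$ is a polynomial of degree at most $J:=2N^8$ in each variable. For any polynomial $q$ with this degree bound, the inequality $|\partial q/\partial z_s|\leq N^{38}|q|$ fails only on a subset of $\TT$ of measure $O(J^2N^{-38})$. To see this, fix the other variable, if there is one. Then either $q$ vanishes identically, or the inequality holds at distance at least $JN^{-38}$ from its at most $J$ roots.

Apply this to all the partial derivatives, of all orders, of the polynomials attached to the minors. There are $O(N^2J^2)$ of them, so the exceptional set has measure $O(N^2J^4N^{-38})=O(N^{-4})$. At a point $z_0$ outside it, induction gives $|\partial^\beta q(z_0)|\leq N^{38|\beta|}|q(z_0)|$ for every $\beta$. On the polydisc $|z-z_0|=O(N^{-39})$, so Taylor's formula gives $|q(z)-q(z_0)|=O(1/N)|q(z_0)|$. The monomial factor also changes by a factor $1+O(1/N)$.
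\end{proof}

One application of Lemma~\ref{Lem: Average} gains only a factor $2/N$. We apply it at many widely separated scales along a single line, an arrangement suggested by butterfly algorithms~\cite{MB}.

\begin{proof}[Proof of Theorem~\ref{Thm: SDR}]
Let $N:=\lfloor\epsilon^{-10^{-7}}\rfloor$, and suppose that $\ssdr(\epsilon)\leq N$ for arbitrarily small $\epsilon$. Set
\[\eta:=N^{-180},\quad\delta:=N^{-200},\quad\zeta:=N^{-1100},\quad r:=4000,\quad S:=N^4\delta^{-r}.\]
Take the factorization of Lemma~\ref{Lem: Factor} and dilate the cube by $S$. The error in~\eqref{Eq: Factor} for a polynomial $F$ becomes $O(\epsilon S^6\|F\|)$. Since $S^{12}\eta^{-6}=N^{9601128}=o(1/\epsilon)$, we have
\begin{equation}\label{Eq: Dilated}
\tr(A(t,u)B(F))=F(t,u)+o(1)\quad\text{on }[0,S)\times[0,S)^l,
\end{equation}
uniformly for $F\in\mathcal P$ with $\|F\|=O((S/\eta)^6)$. Extend $A$ periodically, with period $S$ in each variable.

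\smallskip
\emph{Step 1: averaging.} Let $\gamma_1,\dots,\gamma_r$ be independent and uniform in $[0,N^{-4}]^l$. Define scales and slopes by
\[\tau_i:=\delta^{r+1-i},\qquad\lambda_0:=0,\qquad\lambda_i:=\lambda_{i-1}+\gamma_i/\tau_i,\qquad\lambda:=\lambda_r.\]
For $(t,b)\in\RR\times\RR^l$ we define functions $Q^i_{t,b}$ on $\TT$. For $h\in[0,1)^l$ let $Q^0_{t,b}(h):=A(t,b+\delta\lfloor h/\delta\rfloor)$, with the floor taken in each coordinate. Then let
\[Q^i_{t,b}(h):=\sum_{j=1}^Lp_j\,Q^{i-1}_{t+j\tau_i,\;b+j\tau_i\lambda_{i-1}}(h+j\gamma_i),\]
where the $p_j$ are the weights which Lemma~\ref{Lem: Average} assigns to the $L$ functions $Q^{i-1}_{t+j\tau_i,\,b+j\tau_i\lambda_{i-1}}$. These functions do not depend on $\gamma_i$.

The function $Q^0_{t,b}$ is constant on cubes of volume $\delta^l$. If $H$ is its mean, it follows that $H^{-1/2}Q^0_{t,b}H^{-1/2}\preceq\delta^{-l}I$, and Parseval's identity gives $\mathcal E(Q^0_{t,b})\leq N\delta^{-l}$. Let $b$ be uniform in $[0,S)^l$ and independent of the $\gamma_i$. Conditionally on the $\gamma_i$, every translate of $b$ is uniform modulo $S$. So Lemma~\ref{Lem: Average} and induction give
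\[\EE\,\mathcal E(Q^i_{t,b})\leq(2/N)^iN\delta^{-l}\qquad\text{for every }t.\]
For the same reason, the functions $Q_k:=Q^r_{k,\,b+k\lambda}$ with $1\leq k\leq L$ satisfy
\[\EE\sum_k\mathcal E(Q_k)\leq2^rN^{404-r}=o(\zeta^3).\]
We may therefore fix $\gamma_1,\dots,\gamma_r$ and $b\in[S/4,3S/4]^l$ so that $\mathcal E(Q_k)\leq\zeta^3$ for all $k$.

\smallskip
\emph{Step 2: the averaged points lie near a line.} Unwinding the recursion shows that $Q_k(h)$ is a convex combination of the matrices
\[Q^0_{k+s,\;b+k\lambda+\sum_ij_i\tau_i\lambda_{i-1}}\Big(h+\sum_ij_i\gamma_i\Big),\qquad s:=\sum_ij_i\tau_i,\quad1\leq j_i\leq L.\]
Here $s=O(L\delta)$ and $\sum_ij_i\gamma_i\in[0,r/N]^l$. Moreover,
\[\sum_ij_i(\tau_i\lambda_{i-1}+\gamma_i)=\sum_ij_i\tau_i\lambda_i=s\lambda-\sum_{i<i'}j_i\gamma_{i'}\frac{\tau_i}{\tau_{i'}}=s\lambda+O(\delta).\]
Thus for $h\in[0,1)^l$ the matrix $Q_k(h)$ is a convex combination of matrices $A(t,u)$ with
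\begin{equation}\label{Eq: Line}
t=k+O(L\delta),\qquad u-b-t\lambda=\begin{cases}h+O(\delta)&\text{if }h\in[0,\frac34]^l,\\O(1)&\text{in general.}\end{cases}
\end{equation}
In the first case no reduction modulo $\ZZ^l$ occurs. Since $L|\lambda|=O(S/N)$, all these points lie in the cube where~\eqref{Eq: Dilated} holds.

\smallskip
\emph{Step 3: square roots.} Let $H_k$ be the mean of $Q_k$ and put $\widetilde Q_k:=H_k^{-1/2}Q_kH_k^{-1/2}$. Let $W_k$ be $\zeta I$ plus the Fourier series of $\widetilde Q_k$ truncated to $|\xi|_\infty\leq N^7$. The function $\tr\widetilde Q_k$ is nonnegative with mean $N$, so $\tr W_k=O(N^{15})$. By Chebyshev's inequality, outside a set of measure at most $\zeta$ we have
\begin{equation}\label{Eq: Close}
\widetilde Q_k(h)\preceq W_k(h)\preceq\widetilde Q_k(h)+2\zeta I.
\end{equation}
Choose $h_0\in[\frac14,\frac12]^l$ outside the exceptional sets of Lemma~\ref{Lem: Root} for $W_1,\dots,W_L$, and such that~\eqref{Eq: Close} holds at $h=h_0+\eta v$ for all $k$ and all $v\in\{-L,\dots,L\}^l$. This is possible because the excluded set has measure $O(LN^{-4}+L^3\zeta)=o(1)$. In particular $W_k(h_0)\succ0$, and Lemma~\ref{Lem: Root} gives square roots $U_k$ with $\|U_k\|=O(N^8)$. Let $P_k(v)$ be the Taylor polynomial of degree $d$ of $v\mapsto H_k^{1/2}U_k(h_0+\eta v)$ at the origin.

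\smallskip
\emph{Step 4: the contradiction.} For $1\leq a\leq L$ define
\[F_a(t,u):=f\Big(t-a,\ \frac{u-b-t\lambda-h_0}\eta\Big),\qquad B_a:=B(F_a).\]
We have $F_a\in\mathcal P$ and $\|F_a\|=O((S/\eta)^6)$, so~\eqref{Eq: Dilated} applies. The general case of~\eqref{Eq: Line}, integrated over $h$, gives
\begin{equation}\label{Eq: Mass}
\|B_a^{1/2}H_k^{1/2}\|^2=\tr(H_kB_a)=O(\eta^{-2d}).
\end{equation}
Let $v\in\{-L,\dots,L\}^l$ and $h=h_0+\eta v$. We use~\eqref{Eq: Close} and~\eqref{Eq: Mass}, and then the first case of~\eqref{Eq: Line}. The gradient of $f$ is $O(L^5)$ at the points involved, so
\begin{align*}
\|B_a^{1/2}H_k^{1/2}U_k(h)\|^2&=\tr(Q_k(h)B_a)+O(\zeta\eta^{-6})\\
&=f(k-a,v)+O(L^5\delta/\eta)+o(1)=f(k-a,v)+o(1).
\end{align*}
Finally, $|h-h_0|_\infty$ is at most $N^{42}\eta$ times the radius $N^{-39}$ of the polydisc. By Cauchy's estimates and~\eqref{Eq: Mass},
\[\big\|B_a^{1/2}\big(H_k^{1/2}U_k(h)-P_k(v)\big)\big\|=O\big(\eta^{-d}N^8(N^{42}\eta)^{d+1}\big)=O(N^{176}\eta)=o(1).\]
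All these estimates are uniform in $k$, $a$ and $v$. So~\eqref{Eq: Rank} holds for large $N$, contradicting Lemma~\ref{Lem: Rank}. This proves the lower bound, and the polynomial upper bound follows from Theorem~\ref{Thm: Convergence}.
\end{proof}

\begin{remark}
Let $X$ be a compact smooth submanifold of Euclidean space, without boundary and of dimension $m\geq1$. Let $V^*$ consist of the restrictions to $X$ of the polynomials of degree at most $2d$, with $d\geq2$. Some affine map sends a piece of $X$ diffeomorphically onto $[0,1]^m$. Pulling back by this map, instead of homogenizing, proves Lemma~\ref{Lem: Factor} for this cone. Hence $\sspec(\epsilon)=\Theta(\epsilon^{-m/4})$ for every such $X$, and $\ssdr(\epsilon)=\epsilon^{-\Theta(1)}$ whenever $m\geq3$, or $m=2$ and $d\geq3$.
\end{remark}

\end{document}
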